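# A Short Proof that Sub-Sampled Nearest Neighbor Inference Adapts to Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khosravi, Lewis and Syrgkanis (2019) showed that the sub-sampled $k$-nearest neighbor ($k$-NN) estimator of a conditional moment model has error of order $n^{-1/(d+2)}$, where $d$ is the local intrinsic dimension of the covariates. They also showed that it is asymptotically normal with an explicit variance. We give a short, self-contained proof of this theorem. Uniform deviations are controlled by chaining along decreasing upper brackets. The links of such a chain are nonpositive and therefore have sub-Gaussian upper tails, so no truncation is needed. Normality follows from Lindeberg's theorem after conditioning on the covariates, and the variance is a single Poisson integral. The proof also removes an iterated logarithm from the error bounds and needs fewer sub-samples for normality.

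## 1 Introduction

Regression functions, conditional quantiles and heterogeneous treatment effects can all be described as the solution $\theta(x)\in\mathbb R^p$ of an equation

$$\mathbf E[\psi(Z;\theta(x))\mid X=x]=0,$$

where $\psi$ is a known score and the covariate $X\in\mathbb R^D$ is part of the observation $Z$. Worst-case rates for estimating $\theta(x)$ deteriorate quickly with $D$. For regression, Kpotufe (2011) showed that nearest neighbor methods depend only on a local intrinsic dimension $d$, which may be much smaller. For general scores, Athey et al. (2019) developed inference with sub-sampled weights when $D$ is small.

Khosravi, Lewis and Syrgkanis (2019), henceforth KLS, joined these two lines of work. They average the $k$-NN weights of $B$ random sub-samples of size $s$ and solve the weighted moment equation. Their main theorem (Theorems 3 and 5 there, with the variance of Theorem 4) bounds the error by about $s^{-1/d}+\sqrt{s/n}$ and gives a normal limit when the first term is negligible. Its proof uses a chaining argument with adaptive truncation for $U$-processes, a Hoeffding decomposition of growing order, bounds on the "incrementality" of the kernel, and a combinatorial evaluation of the variance of the Hájek projection.

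*We prove the same theorem without truncation, projections or incrementality.* The argument has three parts.

First, Jensen's inequality bounds the Laplace transform of the weighted empirical measure. This single bound covers the randomness of both the data and the sub-samples.

Second, we approximate each score from above by a decreasing sequence of bracket endpoints. An upper bound on the score involves only the upper tails of the successive differences. These differences are nonpositive, so their upper tails are governed by their $L_2$ norms alone. One union bound then gives the maximal inequality behind both the error rate and the linearization of the estimator.

Third, we condition on the covariates and the sub-samples, which makes the linear term a sum of independent variables. Its expected weights depend only on ranks, and after rescaling they converge to the density $k^{-1}\Pr[\mathrm{Poisson}(t)<k]$. The variance constant is the integral of the square of this density.

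Beyond elementary inequalities, we use only textbook limit theorems: Lindeberg's theorem, Scheffé's lemma and Poisson convergence by factorial moments. KLS also propose a data-driven choice of $s$, a separate result that we do not revisit.

**Structure of the paper.** §2 fixes notation and §3 lists the assumptions. §4 contains the results that hold for any honest kernel, and §5 contains the main theorem. Appendix A discusses earlier work. The entire proof is in Appendices B–D. Appendix E, on which the proof does not depend, relates our normalization and entropy condition to those of KLS.

## 2 Preliminaries

Let $Z_1,\dots,Z_n$ be i.i.d. The covariates $X_i$ have law $\mu$ on a set $\mathcal X\subset\mathbb R^D$ of diameter at most $\Delta$. Fix a target $x\in\mathcal X$ and a convex parameter set $\Theta\subset\mathbb R^p$. Write $\psi_\theta=\psi(\cdot\,;\theta)$ and $m(x';\theta)=\mathbf E[\psi_\theta(Z)\mid X=x']$, and let $\theta_0=\theta(x)$ solve $m(x;\theta_0)=0$. The integral of $f$ against a measure $\nu$ is written $\nu f$.

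### 2.1 Sub-sampled kernel estimation

A *kernel* takes the observations indexed by a set $S$ of size $s$, possibly with independent internal randomness, and gives them nonnegative weights that sum to one. We regard its output as a random probability measure $K_S$ on $\{Z_i:i\in S\}$. Draw $S_1,\dots,S_B$ independently and uniformly among the subsets of $[n]$ of size $s$, and put

$$\Psi=\frac1B\sum_{b=1}^B K_{S_b},\qquad Q=\mathbf E K_{[s]},\qquad \mathbb G=\Psi-Q,\qquad \kappa=\min\{B,\lfloor n/s\rfloor\}.$$

The number $\kappa$ acts as a sample size. If $B\ge n/s$, then $\kappa=\lfloor n/s\rfloor\geq n/(2s)$. We write $\|f\|_Q=(Qf^2)^{1/2}$.

The estimator $\hat\theta$ is any measurable solution in $\Theta$ of $\Psi\psi_\theta=0$. As in KLS, a solution is assumed to exist.

### 2.2 Sub-sampled $k$-NN estimation

Order the observations as $Z_{(1)},\dots,Z_{(n)}$ by the distance of their covariates from $x$, breaking ties by index. For a fixed $k\le s$, the $k$-NN kernel puts mass $1/k$ on each of the first $k$ members of $S$ in this order. In this case we write

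$$\Psi f=\sum_{i=1}^n W_i\,f(Z_{(i)}).$$

### 2.3 Local intrinsic dimension

Let $\mathcal B(x,r)$ be the open Euclidean ball of radius $r$ around $x$.

**Definition 1** (Kpotufe, 2011; KLS). For $C\ge1$ and $d>0$, the measure $\mu$ is *$(C,d)$-homogeneous on $\mathcal B(x,r)$* if $0<\mu(\mathcal B(x,r))\le Ct^{-d}\mu(\mathcal B(x,tr))$ for all $t\in(0,1)$.

## 3 Assumptions

**Definition 2** (Shrinkage and honesty). The *shrinkage* $\epsilon=\epsilon(s)$ of a kernel is the expected distance from $x$ to the farthest covariate with positive weight under $K_{[s]}$. The kernel is *honest* if the weight of each observation $i$ is independent of $Z_i$ given $X_i$.

The $k$-NN kernel is honest. For bounded $f$, let $\bar f(x')=\mathbf E[f(Z)\mid X=x']$, viewed also as a function of $Z$. Honesty gives $Qf=Q\bar f$. Hence, if $\bar f$ is $L$-Lipschitz,

$$\|Qf-\bar f(x)\|_2\le Q\|\bar f-\bar f(x)\|_2\le L\epsilon. \tag{1}$$

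The following conditions are the parts of Assumptions 1 and 2 of KLS that we need.

**Assumption 1.**

1. The map $m(x;\cdot)$ is the gradient of a $\lambda$-strongly convex function.
2. Each map $m(\cdot\,;\theta)$ is $L_m$-Lipschitz.
3. $\|\psi(z;\theta)\|_\infty\le\psi_{\max}$ for all $z$ and $\theta$.
4. There is a constant $A$ such that each class $\mathcal F_j=\{\psi_j(\cdot\,;\theta)/\psi_{\max}:\theta\in\Theta\}$ satisfies $\log N_{[\,]}(\tau,\mathcal F_j,L_2(Q))\le A/\tau$ for $0<\tau\le1$.

Here $N_{[\,]}(\tau,\mathcal F,L_2(Q))$ is the least number of brackets $\{f:l\le f\le v\}$ with $\|v-l\|_Q\le\tau$ that cover $\mathcal F$.

**Assumption 2.**

1. As $\theta\to\theta_0$, $m(x;\theta)=M_0(\theta-\theta_0)+O(\|\theta-\theta_0\|_2^2)$, with $M_0$ invertible.
2. The map $x'\mapsto\operatorname{Var}(\psi_{\theta_0}\mid X=x')$ is Lipschitz.
3. $\|\operatorname{Var}(\psi_\theta-\psi_{\theta_0}\mid X=x')\|_F\le L_\psi\|\theta-\theta_0\|_2$ for all $x'$ and $\theta$.

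**Remark 1.** KLS state the entropy condition in "$L_2$" without naming a measure. We specify $Q$, with $A$ independent of $s$, which is the form their proof uses. It holds whenever the entropy bound is uniform over probability measures, as it is for quantile scores and for scores that are Lipschitz in a bounded parameter. If the condition is imposed only under the unconditional law of $Z$, the theorem is false (Appendix E.2).

## 4 Guarantees for sub-sampled kernel estimators

We begin with two deviation inequalities, proved in Appendix B. The first restricts the size of $f$ only from above.

**Lemma 1** (One-sided tail bound). *Let $\eta,t>0$, and let $f$ be a bounded function with $\|f\|_Q\le\eta$ and $f\le\eta\sqrt{\kappa/t}$. Then*

$$\Pr\big[\mathbb Gf>5\eta\sqrt{t/\kappa}\big]\le e^{-t}.$$

In particular, when $f\le0$ the bound holds for every $t>0$. This is what makes the next lemma short.

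**Lemma 2** (Maximal inequality). *Let $\mathcal F$ be a class of functions with $|f|\le1$ and $\|f\|_Q\le\eta\le1$, satisfying the entropy bound of Assumption 1.4. If $t\ge1$ and $2A+t\le\kappa\eta^3$, then with probability at least $1-4e^{-t}$,*

$$\sup_{f\in\mathcal F}|\mathbb Gf|\le35\sqrt{(2A+t)\eta/\kappa}.$$

Taking $\eta=1$ gives the estimation rate, and taking $\eta$ small linearizes the estimator. Both deductions are in Appendix C.

**Theorem 1** (Finite sample error). *For an honest kernel, under Assumption 1 and for $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\|\hat\theta-\theta_0\|_2\le\frac1\lambda\left(L_m\epsilon+35\psi_{\max}\sqrt{\frac{p\,(2A+\log(4p/\delta))}{\kappa}}\right).$$

*In addition,*

$$\big(\mathbf E\|\hat\theta-\theta_0\|_2^2\big)^{1/2}\le\frac1\lambda\left(L_m\epsilon+35\psi_{\max}\sqrt{\frac{p\,(2A+3)}{\kappa}}\right).$$

**Theorem 2** (Linearization). *For an honest kernel, under Assumptions 1 and 2, if $\rho:=\epsilon+\kappa^{-1/2}\to0$, then*

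$$\hat\theta-\theta_0=-M_0^{-1}\Psi\psi_{\theta_0}+O_P\big(\epsilon+\rho^{1/4}\kappa^{-1/2}\big).$$

## 5 Main theorem: adaptivity of the $k$-NN estimator

Throughout this section, the kernel is the $k$-NN kernel and $\mu$ is $(C,d)$-homogeneous on $\mathcal B(x,r)$. The proofs are in Appendix D.

### 5.1 Estimation guarantees

Dimension enters the argument only through the following lemma.

**Lemma 3** (Shrinkage). *With $c=\mu(\mathcal B(x,r))/(C\max\{r,\Delta\}^d)$,*

$$\epsilon(s)\le k\,\Gamma(1+1/d)\,\big(c\lfloor s/k\rfloor\big)^{-1/d}=O(s^{-1/d}).$$

Inserting this bound in Theorem 1 proves the first half of the main theorem.

**Theorem 3** (Estimation rate). *Under Assumption 1, if $B\ge n/s$, then with probability at least $1-\delta$,*

$$\|\hat\theta-\theta_0\|_2\le\frac1\lambda\,O\left(L_ms^{-1/d}+\psi_{\max}\sqrt{\frac{ps}{n}\log\frac{4p}{\delta}}\right).$$

*In addition,*

$$\big(\mathbf E\|\hat\theta-\theta_0\|_2^2\big)^{1/2}\le\frac1\lambda\,O\left(L_ms^{-1/d}+\psi_{\max}\sqrt{\frac{ps}{n}}\right).$$

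*The implied constants depend only on $A,k,c,d$. For $s\asymp n^{d/(d+2)}$ and $B=\Omega(n^{2/(d+2)})$, the root mean squared error is $O(n^{-1/(d+2)})$.*

This is Theorem 3 of KLS with the iterated logarithms replaced by constants.

### 5.2 Asymptotic normality

The limiting variance is determined by the squared length of the weight vector. Put

$$\zeta_k=\sum_{a,b=0}^{k-1}\binom{a+b}{a}2^{-a-b}=k+\sum_{t=k}^{2k-2}2^{-t}\sum_{a=t-k+1}^{k-1}\binom ta .$$

The second expression, obtained by grouping terms according to $t=a+b$, is the one in KLS.

**Lemma 4** (The weights). *The numbers $w_i=\mathbf E[W_i\mid X_1,\dots,X_n]$ are deterministic, and*

$$\max_iw_i\le1/\kappa,\qquad \mathbf E\|W-w\|_2^2\le1/B.$$

*If $B\ge n/s$, $s\to\infty$ and $n/s\to\infty$, then $\kappa\|w\|_2^2\to\zeta_k/(2k^2)$.*

**Theorem 4** (Asymptotic normality). *Let Assumptions 1 and 2 hold, and suppose that*

$$s\to\infty,\qquad n/s\to\infty,\qquad s^{-1/d}\sqrt{n/s}\to0,\qquad Bs/n\to\infty.$$

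*Then, with $\Sigma=\operatorname{Var}(M_0^{-1}\psi_{\theta_0}\mid X=x)$,*

$$\sqrt{n/s}\,(\hat\theta-\theta_0)\to_d\mathsf N\Big(0,\frac{\zeta_k}{2k^2}\Sigma\Big).$$

*The conditions on $s$ hold for $s\asymp n^\gamma$ with $d/(d+2)<\gamma<1$.*

The requirement $B\ge(n/s)^{5/4}$ of KLS implies our condition on $B$.

**Plug-in confidence intervals.** Suppose that $\Sigma_{jj}>0$, as standardization requires. Theorem 4 gives $(\hat\theta_j-\theta_{0,j})/\sigma_{n,j}\to_d\mathsf N(0,1)$ for every positive sequence with

$$\sigma_{n,j}^2=\frac{s^2}{n(2s-1)}\,\frac{\zeta_k}{k^2}\,\Sigma_{jj}+o(s/n). \tag{2}$$

This is Theorem 5 of KLS. Any consistent estimate may be substituted for $\Sigma_{jj}$. Appendix E.1 checks that the variance of the Hájek projection is one sequence satisfying (2), which is their Theorem 4.

## A Related work

The theorem, including its variance constant, is due to KLS. Our passage from deviation bounds to statements about $\hat\theta$ is the usual argument for $Z$-estimators, used by them and by Athey et al. (2019). What changes here is how the deviation bounds and the normal limit are obtained.

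Normality of sub-sampled estimators is commonly proved through the Hoeffding decomposition, following Wager and Athey (2018). This is the route of Peng et al. (2019), Demirkaya et al. (2022), and Ritzwoller and Syrgkanis (2026); see also Mayala et al. (2024). For regression, Peng et al. obtain the double sum defining $\zeta_k$ and quantify the effect of using finitely many sub-samples. Juergens (2026) studies orthogonal conditional $Z$-estimation with nearest neighbor weights. Portier (2021) treats the empirical process of ordinary $k$-NN, assuming a covariate density and a bracketing condition that, like ours, refers to local measures.

Several of our ingredients come from the nearest neighbor literature. Steele (2009) and Biau et al. (2010) represent bagged rules by rank weights, which KLS also record, and Samworth (2012) uses their approximately geometric form for $k=1$. Conditioning on the covariates is the classical approach to normality of weighted nearest neighbor regression (see Biau and Devroye, 2015). The sample splitting in Lemma 3 is from Györfi et al. (2002, Chapter 6).

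Lemma 1 uses the blocking device of Hoeffding (1963) and the known fact that sums of nonnegative variables have sub-Gaussian lower tails (see Maurer, 2003). For independent observations, bounds like Lemma 2 go back to Ossiander (1987). Their standard proofs use nested brackets together with the adaptive truncation of Bass (1985) and Ossiander; see Pollard (2002) and van der Vaart (1998, Lemma 19.34). We are not aware of an earlier use of the sign of the links to eliminate the truncation.

## B Proofs of Lemmas 1 and 2

### B.1 Proof of Lemma 1

Let $\nu_1,\dots,\nu_N$ be i.i.d. random probability measures with mean $\nu$, where $N\ge\kappa$. For bounded $f$, two uses of Jensen's inequality and the bound $y\le e^{y-1}$ give

$$\mathbf E\exp\Big(\frac\kappa N\sum_{b=1}^N\nu_bf\Big)\le\big(\mathbf Ee^{\nu_1f}\big)^\kappa\le(\nu e^f)^\kappa\le\exp\big(\kappa\,\nu(e^f-1)\big). \tag{3}$$

We apply (3) twice. Given the data, the measures $K_{S_b}$ are i.i.d.; call their conditional mean $\Psi_0$. Next, take $\kappa$ disjoint blocks $T_1,\dots,T_\kappa$ of size $s$ from a uniformly random permutation of $[n]$. Each $K_{T_b}$ has conditional mean $\Psi_0$ given the data. Because the blocks are disjoint, the $K_{T_b}$ are unconditionally i.i.d. with mean $Q$. With $g=e^f-1$, we obtain from (3), Jensen's inequality and (3) again that

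$$\mathbf Ee^{\kappa\Psi f}\le\mathbf Ee^{\kappa\Psi_0g}\le\mathbf E\exp\Big(\sum_{b=1}^\kappa K_{T_b}g\Big)\le e^{\kappa Q\varphi(f)},\qquad\varphi(u)=e^{e^u-1}-1.$$

We have $\varphi(u)\le u+4u^2$ for all $u\le1$. Indeed, $\varphi(0)=0$ and $\varphi'(0)=1$. For $u\le0$, use $\varphi''\le2$. For $0\le u\le1$, use that the Taylor coefficients of $\varphi$ are nonnegative and $\varphi(1)<5$.

Now let $f$ be as in the lemma and put $\xi=\sqrt{t/\kappa}/\eta$, so that $\xi f\le1$. Then

$$\mathbf Ee^{\kappa\xi\mathbb Gf}\le e^{4\kappa\xi^2\eta^2}=e^{4t}.$$

Markov's inequality gives $\Pr[\kappa\xi\mathbb Gf>5t]\le e^{-t}$, which is the claim. ∎

### B.2 Proof of Lemma 2

Put $a=2A+t$ and $\eta_q=2^{-q}\eta$ for $q\ge0$. For each $q$, fix a cover of $\mathcal F$ by at most $e^{A/\eta_q}$ brackets of width at most $\eta_q$. We may take their upper endpoints to be at most $1$. Given $f\in\mathcal F$, let $v_q$ be the upper endpoint of a level-$q$ bracket containing $f$, and define

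$$u_q=\min\{v_0,\dots,v_q\},\qquad \ell_0=u_0,\qquad \ell_q=u_q-u_{q-1}\quad(q\ge1).$$

For $q\ge1$ we have $f\le u_q\le u_{q-1}\le v_{q-1}$, so

$$\ell_q\le0,\qquad\|\ell_q\|_Q\le\|v_{q-1}-f\|_Q\le2\eta_q.$$

For $q=0$ we have $\|\ell_0\|_Q\le2\eta_0$ and $\ell_0\le1\le2\eta_0\sqrt{\kappa\eta_0/a}$. Lemma 1 therefore applies to every link $\ell_q$, with $2\eta_q$ in place of $\eta$ and $a/\eta_q$ in place of $t$.

As $f$ varies, $\ell_q$ ranges over at most $\prod_{i\le q}e^{A/\eta_i}\le e^{2A/\eta_q}$ functions. Hence, outside an event of probability at most

$$\sum_{q\ge0}e^{(2A-a)/\eta_q}\le\sum_{q\ge0}e^{-2^qt}\le2e^{-t},$$

all links at all levels satisfy $\mathbb G\ell_q\le10\sqrt{a\eta_q/\kappa}$. Since $\Psi$ is a positive measure and $f\le u_q$, it follows that

$$\mathbb Gf\le\mathbb Gu_q+Q(u_q-f)\le\sum_{i=0}^q\mathbb G\ell_i+\eta_q\le35\sqrt{a\eta/\kappa}+\eta_q.$$

Let $q\to\infty$, and then repeat the argument for $-\mathcal F$. ∎

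## C Proofs of Theorems 1 and 2

### C.1 Proof of Theorem 1

The equation $\Psi\psi_{\hat\theta}=0$ says that $Q\psi_{\hat\theta}=-\mathbb G\psi_{\hat\theta}$. By strong convexity and (1),

$$\lambda\|\hat\theta-\theta_0\|_2\le\|m(x;\hat\theta)\|_2\le L_m\epsilon+\|\mathbb G\psi_{\hat\theta}\|_2. \tag{4}$$

Let $V_j=\kappa\,(\mathbb G\psi_{\hat\theta})_j^2/(35\psi_{\max})^2$. Then $\Pr[V_j>2A+t]\le4e^{-t}$ for every $t\ge1$. When $2A+t\le\kappa$, this is Lemma 2 with $\eta=1$. Otherwise it is trivial, because $|(\mathbb G\psi_{\hat\theta})_j|\le2\psi_{\max}$.

Taking $t=\log(4p/\delta)$ and a union bound over $j$ proves the first claim. Integrating the tail gives $\mathbf EV_j\le2A+1+4/e\le2A+3$. The second claim then follows from (4) and Minkowski's inequality. ∎

### C.2 Proof of Theorem 2

By Theorem 1, $\|\hat\theta-\theta_0\|_2=O_P(\rho)$. Fix $R>0$ and a coordinate $j$, and consider the functions $f=\psi_j(\cdot\,;\theta)-\psi_j(\cdot\,;\theta_0)$ with $\|\theta-\theta_0\|_2\le R\rho$. By honesty, Assumption 2 and (1), uniformly over these functions,

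$$Qf^2=Q\operatorname{Var}(f\mid X)+Q(\bar f)^2\le L_\psi R\rho+2\psi_{\max}\big(|m_j(x;\theta)|+2L_m\epsilon\big)=O(\rho).$$

The functions $f/(2\psi_{\max})$ are bounded by $1$ and inherit the entropy bound of $\mathcal F_j$. For each fixed $t\ge1$ and all large $n$, Lemma 2 applies to them with $\eta$ a constant multiple of $\sqrt\rho$, because $\rho\to0$ and $\kappa\rho^{3/2}\ge\kappa^{1/4}\to\infty$. As $R$ was arbitrary,

$$\mathbb G(\psi_{\hat\theta}-\psi_{\theta_0})=O_P(\rho^{1/4}\kappa^{-1/2}).$$

Moreover, by (1) and Assumption 2.1,

$$Q(\psi_{\hat\theta}-\psi_{\theta_0})=m(x;\hat\theta)+O(\epsilon)=M_0(\hat\theta-\theta_0)+O_P(\epsilon+\rho^2).$$

The left sides of these two displays add up to $-\Psi\psi_{\theta_0}$. Since $\rho^2=O(\epsilon+\rho^{1/4}\kappa^{-1/2})$, multiplying by $M_0^{-1}$ finishes the proof. ∎

## D Proofs of Section 5

### D.1 Proof of Lemma 3

Homogeneity for $t<r$, and monotonicity for $t\ge r$, give $\mu(\mathcal B(x,t))\ge ct^d$ for $0<t\le\Delta$. Choose $k$ disjoint groups of $\lfloor s/k\rfloor$ observations in the sub-sample. If the $k$-th nearest neighbor is at distance at least $t$, then some group misses $\mathcal B(x,t)$. This has probability at most $k\exp(-c\lfloor s/k\rfloor t^d)$. Integrating over $t$ gives the bound. ∎

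### D.2 Proof of Lemma 4

The observation of rank $i$ is selected from a sub-sample exactly when it belongs to the sub-sample and fewer than $k$ observations of smaller rank do. Whatever the covariates are, it follows that

$$w_i=\frac{s}{kn}\Pr[H_i<k]\le\frac1\kappa,$$

where $H_i$ counts the marked items in $s-1$ draws without replacement from $n-1$ items, of which $i-1$ are marked. Given the covariates, $W_i$ is an average of $B$ i.i.d. variables in $[0,1]$ with mean $w_i$. Thus $\mathbf E(W_i-w_i)^2\le w_i/B$, and these bounds sum to $1/B$.

For the limit, set $w_i=0$ for $i>n$ and define $g_n(t)=\kappa w_{\lceil\kappa t\rceil}$. This is a probability density on $(0,\infty)$, bounded by $1$. Fix $t>0$ and let $i=\lceil\kappa t\rceil$. Since $s,\kappa\to\infty$ and $\kappa s/n\to1$, the $l$-th factorial moment of $H_i$ satisfies

$$\frac{(s-1)_l\,(i-1)_l}{(n-1)_l}\to t^l,$$

where $(y)_l=y(y-1)\cdots(y-l+1)$. So $H_i$ converges in law to $\mathrm{Poisson}(t)$, and

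$$g_n(t)\to g(t)=\frac1k\sum_{a=0}^{k-1}e^{-t}\frac{t^a}{a!}.$$

The limit is also a probability density bounded by $1$. By Scheffé's lemma, $\int|g_n^2-g^2|\le2\int|g_n-g|\to0$. Therefore

$$\kappa\|w\|_2^2=\int_0^\infty g_n^2\ \to\ \frac1{k^2}\sum_{a,b=0}^{k-1}\int_0^\infty e^{-2t}\frac{t^{a+b}}{a!\,b!}\,dt=\frac{\zeta_k}{2k^2}.\qquad∎$$

### D.3 Proof of Theorem 4

Here $\kappa\sim n/s$, and $\sqrt\kappa\,\epsilon\to0$ by Lemma 3. Fix $\beta\in\mathbb R^p$ and put

$$h=-\langle\beta,M_0^{-1}\psi_{\theta_0}\rangle,\qquad\sigma^2(x')=\operatorname{Var}(h\mid X=x').$$

The function $h$ is bounded, and $\bar h$ and $\sigma^2$ are Lipschitz, with $\bar h(x)=0$ and $\sigma^2(x)=\beta^\top\Sigma\beta$. By (1), $\mathbf E|\Psi\bar h|\le Q|\bar h|=O(\epsilon)$. Theorem 2 now gives

$$\sqrt\kappa\,\langle\beta,\hat\theta-\theta_0\rangle=\sum_{i=1}^n\sqrt\kappa\,W_i\big(h(Z_{(i)})-\bar h(X_{(i)})\big)+o_P(1). \tag{5}$$

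Conditionally on the covariates and the sets $S_b$, the summands in (5) are independent and centered. We check their size and their total variance.

By Lemma 4 and $\kappa/B\to0$, we have $\sqrt\kappa\|W-w\|_2\to_P0$. Every summand is therefore bounded in absolute value by

$$2\|h\|_\infty\big(\kappa^{-1/2}+\sqrt\kappa\|W-w\|_2\big)\to_P0.$$

The conditional variance of the sum is $V=\kappa\sum_iW_i^2\sigma^2(X_{(i)})$. Let $V'$ be the same expression with $w$ in place of $W$. The triangle inequality gives

$$|\sqrt V-\sqrt{V'}|\le\|h\|_\infty\sqrt\kappa\|W-w\|_2\to_P0.$$

Since $\kappa w_i\le1$, we also have

$$\mathbf E\big|V'-\kappa\|w\|_2^2\sigma^2(x)\big|\le\mathbf E\sum_iw_i\big|\sigma^2(X_{(i)})-\sigma^2(x)\big|=Q|\sigma^2-\sigma^2(x)|=O(\epsilon). \tag{6}$$

By Lemma 4, $V\to_PV_\infty:=\zeta_k\,\beta^\top\Sigma\beta/(2k^2)$.

Every subsequence has a further subsequence along which the bound on the summands and the variance both converge almost surely. Along it, Lindeberg's theorem shows that the conditional law of the sum in (5) converges to $\mathsf N(0,V_\infty)$ almost surely. (If $V_\infty=0$, use Chebyshev's inequality.) By bounded convergence, the unconditional law has the same limit. As $\beta$ was arbitrary, the theorem follows. ∎

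## E Complements

### E.1 The projection variance

KLS standardize by the variance of the Hájek projection. We check that this variance satisfies (2). To make the $k$-NN kernel symmetric, break any ties by i.i.d. uniform labels attached to the observations, and condition on these labels along with the covariates.

With $h$ as in Appendix D.3, let $\Phi=K_{[s]}h$. Then $U=\Psi_0h$ is the complete $U$-statistic with kernel $\Phi$, and its projection variance is $\sigma_n^2=(s^2/n)\operatorname{Var}\mathbf E[\Phi\mid Z_1]$. The classical Hoeffding decomposition (van der Vaart, 1998, Chapters 11–12) provides numbers $c_l\ge0$ with

$$\operatorname{Var}\Phi=\sum_{l=1}^sc_l,\qquad\operatorname{Var}U=\sum_{l=1}^s\binom sl\binom nl^{-1}c_l,\qquad\sigma_n^2=\frac snc_1.$$

Hence $\operatorname{Var}U=\sigma_n^2+O(s^2/n^2)$. The same formula for $\bar h$ gives $\operatorname{Var}(\Psi_0\bar h)\le(s/n)\,Q(\bar h)^2=o(s/n)$. If $s\to\infty$ and $n/s\to\infty$, then conditioning on the covariates and using (6) and Lemma 4 yields

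$$\operatorname{Var}U=\mathbf E\sum_iw_i^2\sigma^2(X_{(i)})+\operatorname{Var}(\Psi_0\bar h)=\frac sn\Big(\frac{\zeta_k}{2k^2}\beta^\top\Sigma\beta+o(1)\Big).$$

Taking $\beta$ to be the $j$-th basis vector proves (2). Since $n\sigma_n^2/s$ depends only on $s$, the expansion holds whenever $s\to\infty$.

### E.2 The measure in the entropy condition

The proof in KLS transfers the entropy bound from the scores to the sub-sample averages $K_S\psi_\theta$. A bracket $[l,v]$ for the former gives the bracket $[K_Sl,K_Sv]$ for the latter. For the $k$-NN kernel, its width satisfies

$$k^{-1}\|v-l\|_Q^2\le\mathbf E\big(K_S(v-l)\big)^2\le\|v-l\|_Q^2.$$

Thus $L_2(Q)$ is the norm that this transfer requires. The next example shows that the unconditional law of $Z$ cannot take the place of $Q$.

**Example 1.** Let $Z=(X,Y)$ be uniform on $[0,1]^2$, and take $x=0$, $d=k=1$, $\Theta=[0,1]$ and $\alpha=1/\pi$. Call a finite nonempty set $T\subset[0,1]^2$ *admissible* if it lies in the strip $\{X\le|T|^{-4}\}$. These sets form a standard Borel space, so there is a measurable map $\theta\mapsto T_\theta$ from $[1/2,1]$ onto them. Put $T_\theta=\emptyset$ for $\theta<1/2$, and define

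$$\psi(Z;\theta)=\big(1\{Y\le\theta\}-\alpha\big)\,1\{Z\notin T_\theta\}.$$

Finite sets do not affect conditional moments. Hence $m(x';\theta)=\theta-\alpha$, and all the conditions of §3 and of KLS other than the entropy condition hold.

The entropy condition holds under the law of $Z$. An admissible set either lies in $\{X\le\tau^2\}$ or has at most $\tau^{-1/2}$ points. It is therefore covered by that strip together with at most $\tau^{-1/2}$ squares of a grid of mesh $1/\lceil\tau^{-2}\rceil$. Such a cover has area at most $2\tau^2$. Use the bracket $[-1,1]$ on the cover. Elsewhere, use the bracket for $1\{Y\le\theta\}-\alpha$ obtained by rounding $\theta$ down and up to the same mesh. This produces $\exp(O(\tau^{-1/2}\log(2/\tau)))\le\exp(O(1/\tau))$ brackets of width at most $3\tau$.

Now take $s=\lceil n^{9/10}\rceil$ and $B=\lceil n^{1/8}\rceil$, which meet the rate conditions of Theorems 3 and 4 and those of KLS. With probability at least $1-B\exp(-sB^{-4})\to1$, all selected neighbors lie in $\{X\le B^{-4}\}$. They then form an admissible set, so some $\theta\ge1/2$ solves $\Psi\psi_\theta=0$. No $\theta<1/2$ solves it, because the weights are rational and $\alpha$ is not. Thus every solution stays at distance at least $1/2-1/\pi$ from $\theta_0=\alpha$.
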